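\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{bbm}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Aging Bandits: A Short Proof of Bounded Regret for Wireless Networks with Stochastic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a scheduler that delivers randomly generated status updates from several sources while learning which of several wireless channels is the most reliable. Atay, Kadota, and Modiano showed that a scheduler that explores only when all queues are empty has $O(1)$ Age-of-Information (AoI) regret. We give a short and complete proof of their theorem, for the same algorithm and under the same assumptions, with an explicit constant. The proof rests on one pattern of packet arrivals and channel states, which brings every work-conserving scheduler to the same empty state. Each occurrence of the pattern resets the AoI, gives the learner a free sample, and synchronizes the learner with a genie that knows the best channel. What remains is the second moment of a geometric random variable and one application of Hoeffding's inequality.
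\end{abstract}

\section{Introduction}\label{sec.Introduction}

The Age-of-Information (AoI) of a source is the age of the newest update that the destination holds from it. In the \emph{Aging Bandit problem} of Atay, Kadota, and Modiano \cite{AKM}, $M$ sources generate updates at random times and share $N$ channels of unknown reliability. A scheduler picks one source and one channel per slot. Its \emph{AoI regret} is the expected total AoI that it accumulates over $T$ slots in excess of a genie that knows the reliabilities. The main result of \cite{AKM}, its Theorem~7, is that the AoI regret is $O(1)$ for the algorithm that probes a random channel when there is no data to send, and otherwise uses the channel with the best probing record.

The proof in \cite{AKM}, the only one that we are aware of, goes through five lemmas. The authors couple the channels monotonically, build an auxiliary algorithm that copies the source decisions of the genie, and cut time into periods at the moments when the system empties. They bound the probability that a period uses a wrong channel by concentrating first the sample counts and then the sample means. The delicate step, \cite[Lemma~9]{AKM}, bounds the AoI of a period \emph{conditioned} on a wrong channel being used. It relies on phase-type distributions and is given there in outline.

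Several other works are relevant. In \cite{RegretAoI}, the authors introduced AoI regret and obtained logarithmic bounds for a single source. The authors in \cite{Chen} and \cite{Wang} studied channels with side information and drifting channels, respectively, with regret bounds that grow with $T$. In \cite{Stahlbuhk}, the authors obtained bounded queue-length regret by exploring in empty slots. Their analysis by busy periods is the precursor of the one in \cite{AKM}, and was recently extended in \cite{LeeKim}. Closest to our argument is \cite[Proposition~3.1]{cmu}, where the authors proved constant regret for the empirical $c\mu$ rule by showing that the learner and the genie coincide after a random time. We borrow this strategy. Their proof uses geometric ergodicity and the fact that all work-conserving policies have the same busy cycles. The latter fails here, because the learner and the genie transmit on different channels.

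In this paper, we cut time at the occurrences of a fixed pattern of arrivals and channel states, called a \emph{reset}. Input patterns that erase the past of a queue are classical; see the renovating events in \cite{Borovkov}. Our contribution is to use one such pattern to remove most of the analysis in \cite{AKM}:
\begin{itemize}
	\item a reset puts the learner and the genie in the same state, so we compare them directly, with no monotone coupling and no algorithm that copies the genie;
	\item resets do not depend on scheduling decisions, and each one fixes every AoI at $M$ and yields a probe. Hence, we never analyze a busy period or condition on a wrong channel, and the phase-type estimate is not needed.
\end{itemize}
We also treat sample counts and sample means in a single concentration step. The only results that the proof quotes are Hoeffding's inequality and finite-horizon dynamic programming. The logarithmic bounds that \cite{AKM} gives for traditional bandit algorithms are a separate matter, and we neither use nor revisit them.

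Sec.~\ref{sec.Model} recalls the model. Sec.~\ref{sec.Regret} states the algorithm and proves the theorem, with the concentration step in Appendix~\ref{app}. Sec.~\ref{sec.Conclusion} concludes.

\section{System Model}\label{sec.Model}

The model is that of \cite{AKM}. At the start of each slot $t=1,2,\ldots$, source $m\in\{1,\ldots,M\}$ generates a packet, $a_m(t)=1$, with probability $\lambda\in(0,1)$. The new packet replaces any packet in the queue of that source and may be sent at once. Channel $n\in\{1,\ldots,N\}$ is ON, $b_n(t)=1$, with probability $\mu_n\in(0,1]$. All the indicators $a_m(t)$ and $b_n(t)$ are independent.

Without seeing the channel states, the scheduler picks a source and a channel. The transmission succeeds exactly when that channel is ON, and the scheduler learns the outcome. A delivered packet leaves its queue. The system is \emph{empty} in slot $t$ if no queue holds a packet after the generations of that slot. The scheduler then sends a dummy packet, which reveals the state of the chosen channel and has no other effect.

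The most reliable channel $n^*$ is assumed to be unique. We write $\mu^*=\mu_{n^*}$ and $\Delta=\mu^*-\max_{n\ne n^*}\mu_n>0$. We take $N\ge2$, since for $N=1$ the regret is zero.

\subsection{Age of Information}

Let $g_m(t)$ be the generation time of the newest packet generated by source $m$ up to and including slot $t$, and let $\tau_m(t)$ be the generation time of its newest packet delivered before slot $t$. Each is $0$ if there is no such packet. The AoI of source $m$ is
\begin{equation*}
	h_m(t)=t-\tau_m(t) \; .
\end{equation*}
It starts at $h_m(1)=1$ and grows by at most one per slot.

We call $x(t)=(g_m(t),\tau_m(t))_{m=1}^M$ the \emph{state}. Queue $m$ holds a packet if and only if $\tau_m(t)<g_m(t)$. A successful transmission from source $m$ sets $\tau_m(t+1)=g_m(t)$, and otherwise $\tau_m$ does not change.

\subsection{Learning Algorithm}

A learning algorithm consists of a source policy $\pi_a$ and a channel policy $\pi_b$. Its expected total AoI is
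\begin{equation*}
	J_T(\pi_a,\pi_b)=\mathrm{E}\left[\sum_{m=1}^M\sum_{t=1}^T h_m(t)\right] \; .
\end{equation*}
A \emph{channel policy} may use its past choices, their outcomes, and whether the system is currently empty. The channel policy $\pi_b^*$ of the genie always picks $n^*$.

A \emph{source policy} may use the history of packet generations and AoI values or, equivalently, the states $x(1),\ldots,x(t)$. It must be work-conserving, i.e.\ pick a nonempty queue whenever there is one. Let $\Pi_A$ be the class of these policies. We call a policy in $\Pi_A$ \emph{Markov} if its choice in slot $t$ is a function of $t$ and $x(t)$ alone.

The standing assumption of \cite[Sec.~II-B]{AKM} is that the optimal source policy $\pi_a^*\in\Pi_A$ does not depend on the channel policy $\pi_b$, namely
\begin{equation}\label{eq.optimal}
	J_T(\pi_a^*,\pi_b)\le J_T(\pi_a,\pi_b) \; , \quad \forall \pi_a\in\Pi_A \; .
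\end{equation}
We need \eqref{eq.optimal} only for the channel policy of Algorithm~\ref{alg.Opt}, and $\pi_a^*$ may depend on $T$. The \emph{AoI regret} of $\pi=(\pi_a,\pi_b)$ is
\begin{equation*}
	R^\pi(T)=J_T(\pi_a,\pi_b)-J_T(\pi_a^*,\pi_b^*) \; .
\end{equation*}

\section{Regret Analysis of the Order-Optimal Learning Algorithm}\label{sec.Regret}

Algorithm~\ref{alg.Opt} restates the order-optimal learning algorithm $\bar\eta=(\pi_a^*,\bar\eta_b)$ of \cite{AKM}. We refer to its dummy transmissions as \emph{probes}. Only probes enter its estimates, and ties between estimates may be broken in any way.

\begin{algorithm}[t]
	Set $\hat\mu_n=0$ for every channel $n$\;
	\For{$t=1,\ldots,T$}{
		Pick the source according to $\pi_a^*$\;
		\eIf{the system is empty}{
			Probe a uniformly random channel $n$\;
			Set $\hat\mu_n$ to the fraction of successes among the probes of channel $n$ so far\;
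		}{
			Send the packet on a channel maximizing $\hat\mu_n$\;
		}
	}
	\caption{The algorithm $\bar\eta$ of \cite{AKM}}\label{alg.Opt}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~7]{AKM}}, with an explicit constant]\label{thm}
	Every network configuration $(\lambda,\vec\mu)$ satisfies $R^{\bar\eta}(T)=O(1)$. More precisely, for all $T\ge1$,
	\begin{equation}\label{eq.main}
		R^{\bar\eta}(T)\le \frac{4M(M+1)^2}{q^2}\left(1+\frac{Nr}{(1-r)^2}\right) \; ,
	\end{equation}
	where
	\begin{equation*}
		q=\lambda^M(1-\lambda)^{M^2}\prod_{n=1}^N\mu_n^M>0 \; , \quad r=e^{-\Delta^2/(2N^2)}<1 \; .
	\end{equation*}
\end{theorem}

\begin{proof}
Fix $T$. When the channel is always $n^*$, choosing sources is a Markov decision process with state $x(t)$, horizon $T$, and finitely many states and actions. In any such process, backward induction yields a deterministic Markov policy that is optimal among all randomized history-dependent policies \cite[Secs.~4.4--4.5]{Puterman}. Let $\sigma\in\Pi_A$ be this policy. Then $J_T(\pi_a^*,\pi_b^*)\ge J_T(\sigma,\pi_b^*)$, and \eqref{eq.optimal} gives
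\begin{equation}\label{eq.reduce}
	R^{\bar\eta}(T)\le J_T(\sigma,\bar\eta_b)-J_T(\sigma,\pi_b^*) \; .
\end{equation}
From now on, the \emph{learner} is $(\sigma,\bar\eta_b)$, with AoI $h_m(t)$, and the \emph{genie} is $(\sigma,\pi_b^*)$, with AoI $h^*_m(t)$. We let both run forever by extending $\sigma$ past slot $T$ with any work-conserving Markov rule.

Give the two systems the same arrivals $a_m(t)$ and, for their data packets, the same channel states $b_n(t)$. Draw the probes of the learner separately and in advance, as is customary for bandits \cite[Sec.~4.6]{Bandits}: its $j$th probe uses channel $C_j$ and has outcome $X_j$. The pairs $(C_j,X_j)$ are i.i.d.\ and independent of all $a_m(t)$ and $b_n(t)$, with $C_j$ uniform and $\mathrm{P}(X_j=1\mid C_j=n)=\mu_n$. Given the past, the next unused pair has the law of a real probe, so this construction does not change \eqref{eq.reduce}.

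Call $j\ge1$ \emph{good} if $n^*$ is the unique maximizer of the estimates computed from the first $j$ pairs, and \emph{bad} otherwise. Let $L\ge1$ be the least integer such that every $j\ge L$ is good, with $L=\infty$ if there is none.

\begin{lemma}\label{lem.L}
	We have $\mathrm{E}[L]\le 1+Nr/(1-r)^2$.
\end{lemma}

Lemma~\ref{lem.L} concerns only an i.i.d.\ sequence, and Appendix~\ref{app} derives it from Hoeffding's inequality.

Split time into consecutive blocks of $M+1$ slots. Call a block a \emph{reset} if
\begin{itemize}
	\item every source generates a packet in its first slot;
	\item no source generates a packet in its other $M$ slots; and
	\item every channel is ON in its first $M$ slots.
\end{itemize}
Blocks are resets independently, each with probability $q$. Let $t_k$ be the last slot of the $k$th reset, and let $t_0=0$. The gaps $D_k=t_k-t_{k-1}$ are i.i.d., and $D_k/(M+1)$ is geometric with parameter $q$. Therefore
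\begin{equation}\label{eq.D}
	\mathrm{E}[D_k^2]=(M+1)^2\,\frac{2-q}{q^2}\le\frac{2(M+1)^2}{q^2} \; .
\end{equation}

\begin{lemma}\label{lem.path}
	With probability one,
	\begin{equation}\label{eq.path}
		\sum_{m=1}^M\sum_{t=1}^\infty \left|h_m(t)-h_m^*(t)\right|\le 2M\sum_{k=1}^{L}D_k^2 \; .
	\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem.path}]
In the first slot of a reset, each of the $M$ queues holds a new packet. A work-conserving scheduler delivers one of them in each of the first $M$ slots, whatever channels it picks. Hence, in slot $t_k$, $k\ge1$, both systems are empty and have the same state, namely
\begin{equation}\label{eq.reset}
	g_m(t_k)=\tau_m(t_k)=t_k-M \; , \quad \forall m \; .
\end{equation}

In particular, the learner probes in each of the slots $t_1,\ldots,t_L$. After slot $t_L$ it has made at least $L$ probes, so it sends every data packet on channel $n^*$. Suppose that the two states agree in a slot $t\ge t_L$. Then either both systems are empty, or both send a packet from the same source, as $\sigma$ is Markov, on the same channel $n^*$. In both cases the states agree in slot $t+1$. By \eqref{eq.reset} and induction, they agree from $t_L$ on, and only the slots $t\le t_L$ contribute to \eqref{eq.path}.

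Every AoI equals $1$ in slot $1$ and, by \eqref{eq.reset}, equals $M$ at the end of each reset. Thus, in each of the $D_k$ slots $t_{k-1}<t\le t_k$, both $h_m(t)$ and $h_m^*(t)$ lie between $1$ and $M+D_k\le 2D_k$. Summing over these slots, over $m$, and over $k\le L$ gives \eqref{eq.path}.
\end{proof}

The variable $L$ is a function of the pairs $(C_j,X_j)$, while the gaps $D_k$ are functions of the $a_m(t)$ and $b_n(t)$. So $L$ is independent of the gaps, and \eqref{eq.reduce} and \eqref{eq.path} give
\begin{equation}\label{eq.product}
	R^{\bar\eta}(T)\le 2M\,\mathrm{E}[L]\,\mathrm{E}[D_1^2] \; .
\end{equation}
Substituting \eqref{eq.D} and Lemma~\ref{lem.L} yields \eqref{eq.main}.
\end{proof}

\begin{remark}[Other Source Policies]
	Optimality was used only in \eqref{eq.reduce}. Without assumption \eqref{eq.optimal}, the constant in \eqref{eq.main} still bounds $|J_T(\sigma,\bar\eta_b)-J_T(\sigma,\pi_b^*)|$ for every Markov $\sigma\in\Pi_A$. This includes the Age-Based Max-Weight policy simulated in \cite{AKM}, which picks a source maximizing $g_m(t)-\tau_m(t)$, when its ties are broken by a fixed rule.
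\end{remark}

\section{Conclusion}\label{sec.Conclusion}

We gave a short proof that the learning algorithm of Atay, Kadota, and Modiano has bounded AoI regret. Cutting time at resets separates learning from queueing: the bound \eqref{eq.product} is $2M$ times the mean number of probes needed to settle on the best channel, times the second moment of the time between resets. The constant is crude, because the reset pattern was chosen for simplicity and is rare. We did not try to determine how the regret really depends on $M$, $N$, and $\lambda$.

\appendices

\section{Proof of Lemma~\ref{lem.L}}\label{app}

We use Hoeffding's inequality \cite{Hoeffding} in the following form: if $Z_1,\ldots,Z_j$ are i.i.d., lie in an interval of length one, and have mean at most $-\delta<0$, then $\mathrm{P}(Z_1+\cdots+Z_j\ge0)\le e^{-2j\delta^2}$.

Let $\theta=\mu^*-\Delta/2$ and
\begin{equation*}
	S_n(j)=\sum_{i=1}^j \mathbbm{1}\{C_i=n\}\,(X_i-\theta) \; .
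\end{equation*}
After $j$ probes, $S_n(j)$ equals $\hat\mu_n-\theta$ times the number of probes of channel $n$. Hence, $j$ is good whenever $S_{n^*}(j)>0$ and $S_n(j)<0$ for all $n\ne n^*$.

The terms of $S_n(j)$ are i.i.d.\ and lie in $[-\theta,1-\theta]$. Their mean $(\mu_n-\theta)/N$ equals $\Delta/(2N)$ for $n=n^*$ and is at most $-\Delta/(2N)$ otherwise. By Hoeffding's inequality with $\delta=\Delta/(2N)$, each of the $N$ sign conditions fails with probability at most $r^j$. So $\mathrm{P}(j\text{ is bad})\le Nr^j$.

Finally, $L-1$ is the supremum of the bad indices, or $0$ if there are none, and is thus at most their sum. Therefore
\begin{equation*}
	\mathrm{E}[L]\le 1+\sum_{j=1}^\infty jNr^j=1+\frac{Nr}{(1-r)^2} \; ,
\end{equation*}
which proves the lemma. \qed

\end{document}
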